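# Label Scarcity Matters: Sharp Limits on Probe Accuracy Near the Graph Contrastive Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Long training in graph contrastive learning (GCL) can lower downstream accuracy while the InfoNCE loss keeps improving. Earlier theory exhibits particular bad minimizers, or bounds the harm once information is assumed lost. We prove that, when labels are scarce, approaching the optimum is itself enough. Consider $N$ nodes embedded in dimension $d$ at a fixed temperature $\tau$. Train a fixed regularized linear or kernel probe with a smooth loss on $m$ labels, where $\max\{\sqrt d,d^2/N\}\ll m\ll d$. For every balanced binary task, the best accuracy among all embeddings within $\varepsilon$ of the unconstrained minimum loss is
$$\Phi\big(\tau\sqrt{2md\varepsilon}\big)+o(1),$$
where $\Phi$ is the normal distribution function. In the same regime, every second-order stationary point in embedding space has chance accuracy. For exactly uniform embeddings in a random orientation, we also treat arbitrary probes. With $B$ bits of supervision, every balanced binary task has error at least $\pi^{-1}\arcsin(2^{-B/d})-o(1)$, and halfspaces attain this bound under suitable supervision. For any number of classes, $m$ random labels give access to at most a $2m/d$ fraction of the label information in such an embedding.

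## 1 Introduction

GCL trains a node encoder without labels, usually with the InfoNCE objective of GRACE (Zhu et al., 2020). The encoder is then frozen, and a probe is fitted on a small labeled set. Anonymous (2027) found that probe accuracy rises and then falls during training for nine GCL methods, and named the effect *contrastive overfitting*.

That work offers two theoretical reasons. First, the optimum is a regular simplex when $d\ge N-1$. Second, an embedding with little structural information has a large Bayes log-loss on tasks that depend on structure. These results leave a gap. Practical embeddings have $d\ll N$, and a small loss does not imply a loss of information: a perfectly uniform embedding can have linearly separable classes. It has remained possible that a better encoder would find a minimizer that is also accurate.

We therefore ask: *how accurate can any embedding be at a given contrastive loss?* The answer depends on the number of labels. With $m\ll d$ labels, a standard probe needs one direction to carry a share of order $1/\sqrt{md}$ of the variance. InfoNCE charges about $p^2/(2\tau^2)$ for a direction with share $p$. The last $1/(md)$ of loss reduction therefore removes the few-label accuracy, whatever the graph and the encoder are.

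Our contributions are the following.

- We determine the asymptotically exact frontier between excess InfoNCE loss and accuracy. It holds for every balanced binary task and for standard regularized probes, when $\max\{\sqrt d,d^2/N\}\ll m\ll d$ (Theorems 1 and 2).
- In that regime, we show that gradient flow on the embeddings ends at chance accuracy from almost every starting point (Corollary 1).
- For uniform embeddings in a random orientation, we prove that halfspaces are asymptotically the easiest balanced task at every budget of supervision bits, for arbitrary probes (Theorem 3). A non-asymptotic log-loss bound covers any number of classes (Theorem 4).

Appendix A discusses related work and the sources of our tools.

## 2 Preliminaries

**Notations.** An embedding $\mathbf Z\in\mathbb R^{N\times d}$ has unit rows $z_i$, and $t_{ij}=z_i^\top z_j$. We write $\mathbb E_i$ and $\mathbb E_{ij}$ for averages over nodes and over ordered pairs, including $i=j$. Set
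$$\Sigma=\mathbb E_i z_iz_i^\top,\qquad \lambda(\mathbf Z)=\|\Sigma\|_{\rm op},\qquad \kappa(\mathbf Z)=\|\Sigma-I/d\|_F^2+\mathbb E_{ij}t_{ij}^4 .$$
The temperature $\tau=1/\beta$ is fixed. The positive constants $c,C$ depend only on $\tau$ and the probe, and may change between lines. Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. Logarithms are natural.

**Graph contrastive learning.** Given two views $\mathbf Z^1,\mathbf Z^2$, the anchor $z_i^1$ has loss $\log(1+N_i/P_i)$, where
$$P_i=e^{\beta z_i^1\cdot z_i^2},\qquad N_i=\sum_{j\ne i}\big(e^{\beta z_i^1\cdot z_j^1}+e^{\beta z_i^1\cdot z_j^2}\big).$$
Anchors in the second view are treated symmetrically. The objective $\mathcal L(\mathbf Z^1,\mathbf Z^2)$ is the average over all $2N$ anchors. Let $\mathcal L^*$ be its minimum over all pairs of embeddings. A *second-order stationary point* has zero gradient and positive semidefinite Hessian on this product of spheres.

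**Probes.** A *balanced task* is a vector $y\in\{\pm1\}^N$ with $\sum_i y_i=0$. The labeled nodes $I_1,\dots,I_m$ are drawn independently, $m/2$ uniformly from each class. A *standard probe* minimizes
$$\tfrac12\|w\|^2+\gamma\sum_{j=1}^m\ell\big(y_{I_j}(\langle w,\psi(z_{I_j})\rangle+b)\big),\tag{1}$$
with $b$ either free or set to zero. The following ingredients are fixed as $d$ grows:

- a constant $\gamma>0$;
- a convex loss $\ell\ge0$ with Lipschitz derivative and $\ell'(0)<0$;
- a kernel $\langle\psi(z),\psi(z')\rangle=k(z^\top z')$, where $k(t)=\sum_{r\ge1}k_rt^r$, $k_r\ge0$, $k_1>0$ and $k(1)=1$.

This includes regularized logistic regression, ridge classification and squared-hinge SVMs. It also includes their Gaussian-kernel versions with a free intercept, which absorbs the kernel's constant term.

Let $\mathrm{Acc}(\mathbf Z,y)$ be the expected fraction of nodes classified correctly by thresholding $\langle w,\psi(z_i)\rangle$, with the best threshold chosen in hindsight. Let $\mathrm{Acc}_0\le\mathrm{Acc}$ be the same quantity at threshold zero.

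## 3 Theoretical Analysis on Finite Graphs

We first describe embeddings near the optimum and then compute their accuracy. All proofs are in Appendix B.

### 3.1 Geometry of Near-Optimal and Stationary Embeddings

**Theorem 1 (Cost of a Dominant Direction).** *Let $N\ge d\ge d_0(\tau)$.*

*(a) If $\mathcal L(\mathbf Z^1,\mathbf Z^2)\le\mathcal L^*+\varepsilon$ with $0\le\varepsilon\le1/d$, then*
$$\lambda(\mathbf Z^1)\le\tau\sqrt{2\varepsilon}+C\big(\varepsilon^{3/4}+d^{-1}\big),\qquad \kappa(\mathbf Z^1)\le C\big(\varepsilon+N^{-1}+d^{-2}\big).$$

*(b) At every second-order stationary point, $\mathbf Z^1=\mathbf Z^2$, and both bounds hold with $\varepsilon=0$.*

The proof of (a) needs no description of the minimizers. It removes the top principal component of each node and replaces it with an independent random direction. This lowers the loss by about $\lambda^2/(2\tau^2)$.

### 3.2 Excess Loss Determines the Attainable Accuracy

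**Theorem 2 (Loss–Accuracy Frontier).** *Fix $\tau$ and a standard probe, and assume*
$$\max\{\sqrt d,\;d^2/N\}\ll m\ll d.\tag{2}$$
*Then, uniformly over $\varepsilon\ge0$ and balanced tasks $y$,*
$$\sup_{\mathcal L(\mathbf Z^1,\mathbf Z^2)\le\mathcal L^*+\varepsilon}\mathrm{Acc}(\mathbf Z^1,y)=\Phi\big(\tau\sqrt{2md\varepsilon}\big)+o(1).$$
*The same formula holds for $\mathrm{Acc}_0$.*

The range (2) is nonempty whenever $N\gg d$. The upper bound covers every encoder, including one designed with knowledge of $y$. It also covers any evaluation embedding $\mathbf Z$ with $\|\mathbf Z-\mathbf Z^1\|_F^2/N\ll m/d^2$. The embedding that attains the bound is built using $y$.

In particular, keeping a fixed accuracy $\alpha\in(1/2,1)$ requires
$$\mathcal L-\mathcal L^*\ \ge\ (1-o(1))\,\frac{\Phi^{-1}(\alpha)^2}{2\tau^2md}.$$
Any successful remedy in this regime must keep the loss at least this far from its minimum. This applies to early stopping, to added regularizers, and to step-size rules such as PARE (Anonymous, 2027).

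**Corollary 1 (Convergence Forces Overfitting).** *Fix $\tau$ and a standard probe, and assume $1+d^2/N\ll m\ll d$. Then $\mathrm{Acc}(\mathbf Z^1,y)=1/2+o(1)$, uniformly over second-order stationary points and balanced tasks. Riemannian gradient flow of $\mathcal L$ on the embeddings converges to such a point from almost every initialization.*

### 3.3 Relation to the Reported Experiments

The GRACE results of Anonymous (2027, Table 1) use hidden dimensions between 128 and 512. We list them beside the training-set sizes implied by that paper's splits.

| | Cora | CiteSeer | PubMed | Am-Photo | Am-Computer | Wiki-CS |
|---|---|---|---|---|---|---|
| Training labels | 140 | 120 | 60 | 765 | 1,375 | 1,170 |
| Accuracy lost (points) | 18.82 | 21.66 | 18.45 | 3.40 | 1.21 | 0.80 |

That paper attributes the difference between the two groups to structure dependence. The groups also differ sharply in label budget, and Theorem 2 suggests this as a second explanation. The table is not a test of the theorem: the tasks are multiclass, and a trained GNN need not come close to $\mathcal L^*$.

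## 4 Limits for Arbitrary Probes

Could a better probe, or a better choice of nodes to label, avoid the problem? We answer this in the limit of infinitely many negatives. There, aligned encoders with uniform output are exactly the minimizers whenever they exist (Wang & Isola, 2020).

**Setting.** A task is any joint law of $(X,Y)$ with $X$ uniform on $\mathbb S^{d-1}$, $d\ge3$. The loss does not determine the orientation of the embedding, so we let the probe observe $gX$, where $g$ is a Haar-random element of $SO(d)$. The probe may know the task, but it is not given $g$. For a rotation-equivariant probe the risk does not depend on $g$, so the bounds below also hold without the rotation.

**Definition 1 (Supervision).** *Supervision with $B$ bits is a random variable $T$ such that $I(g;T)\le B\log2$ and $(g,T)$ is independent of the test pair $(X,Y)$. A probe is any measurable function of $(T,gX)$.*

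Unlabeled embeddings are uniform and hence independent of $g$. Therefore $m$ binary labels give at most $m$ bits, even when they are queried adaptively from an unlimited unlabeled pool.

**Theorem 3 (Halfspaces Are the Easiest Task).** *There is a sequence $\delta_d\to0$ with the following property. For every task with $Y$ uniform on $\{\pm1\}$, every $B\ge0$, every supervision with $B$ bits and every probe,*
$$\Pr(\text{error})\ \ge\ \frac1\pi\arcsin\big(2^{-B/d}\big)-\delta_d.$$
*For $Y=\operatorname{sign}(X_1)$ and every $B$, some supervision with $B$ bits and some linear probe have error at most $\frac1\pi\arcsin(2^{-B/d})+\delta_d$.*

No regularity of the task is assumed, and the bound stays informative when $B\ge d$. For example, $d$ labels leave an error of at least $1/6-o(1)$ on every balanced task. The matching construction uses general bits. We do not claim that labels attain it.

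**Theorem 4 (Accessible Information).** *Let $Y$ take finitely many values, and let $T$ consist of $m$ independent labeled examples $(gX_j,Y_j)$. Every probabilistic probe $\hat p$ satisfies*
$$\mathbb E\big[-\log\hat p(Y\mid gX,T)\big]\ \ge\ H(Y)-\frac{2m}{d}\,I(X;Y).$$

The Bayes log-loss studied by Anonymous (2027) equals $H(Y)-I(X;Y)$. Theorem 4 shows that a probe obtains at most a $2m/d$ fraction of this gain. An embedding can thus determine the label exactly and still be nearly useless with $m\ll d$ labels.

## 5 Conclusion

In regime (2), low contrastive loss and high accuracy of standard probes are incompatible for every balanced binary task, and Theorem 2 gives the exact trade-off. For uniform embeddings in a random orientation, no probe of the embedding avoids the need for order $d$ labels. Neither conclusion requires information about the graph to be destroyed. Our results do not say when a particular GNN approaches the unconstrained optimum, and they do not cover classifiers that use the test node's edges at prediction time.

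# Appendix

## A Related Work

### A.1 Contrastive Optima and Downstream Accuracy

Robinson et al. (2021), Saunshi et al. (2022) and Wang et al. (2022) construct contrastive minimizers that fail on a task. Theorem 2 concerns all near-minimizers and all balanced binary tasks.

Luthra et al. (2026) bound the few-shot error of whitened representations from above, with a sampling term of order $d/m$. Our results give converses at that scale. Wadia et al. (2021) showed that whitening can make information unusable in supervised learning. Balestriero & LeCun (2025) and Nicollier et al. (2026) argue for isotropy or uniformity on worst-case grounds, while Das & Chaudhari (2026) argue against isotropy. Theorem 3 identifies the *best* case on the uniform sphere.

### A.2 Symmetry-Based Lower Bounds and Proof Tools

The random-rotation argument goes back to Ng (2004). That work and Ghosh et al. (2026) prove lower bounds for particular sparse targets. Abbe & Boix-Adserà (2022) treat arbitrary targets on the sphere, and obtain lower bounds for noisy gradient descent from the second moment of a rotated correlation. Theorem 3 needs control of this correlation at the exponential scale. Its main external tools are the inequalities of Barthe et al. (2011) and Borell (1985). Theorem 4 is a short consequence of the first.

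The low-degree step of Lemma 6 is in the spirit of the regularity decomposition of De & Servedio (2014). Theorem 1(b) is an approximate InfoNCE analogue of the theorem of Benedetto & Fickus (2003) on local minimizers of the frame potential. Summing Hessian directions on spheres is a known device (Markdahl et al., 2018). That high-dimensional linear classifiers can reduce to a difference of class means was observed by Hall et al. (2005). The variance estimate behind (6) also appears in Anonymous (2027, Appendix C.1).

## B Theoretical Analysis

### B.1 Auxiliary Lemmas

In Appendices B.1–B.3, $N\ge d$ and $d$ is sufficiently large. Let $M_r=\mathbb E_i z_i^{\otimes r}$. Then $\|M_r\|^2=\mathbb E_{ij}t_{ij}^r$ and $\|M_2\|^2=1/d+\|\Sigma-I/d\|_F^2$. Define $\mathcal U(\mathbf Z)=\mathcal L(\mathbf Z,\mathbf Z)$, $q=\|M_1\|^2+\|M_2\|^2$, and
$$\mathcal E(\mathbf Z)=\mathbb E_{ij}e^{\beta t_{ij}}-1=\sum_{r\ge1}\frac{\beta^r}{r!}\|M_r\|^2.\tag{3}$$
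Note that $q\ge1/d$ and $1/d\le\lambda\le\sqrt q$. Taking independent uniform rows shows that
$$\min\mathcal E\le\frac{\beta^2}{2d}+C(N^{-1}+d^{-2}).\tag{4}$$
A Hadamard product with a correlation matrix does not increase the operator norm. Hence, for $r\ge1$ and $f\in\mathbb R^N$,
$$0\le\mathbb E_{ij}f_it_{ij}^rf_j\le\lambda\,\mathbb E_if_i^2.\tag{5}$$

Let $\Lambda_i(s)=\log\mathbb E_je^{st_{ij}}$. For $0\le s\le\beta$, the tilted law of $j$ has density at least $e^{-2\beta}$, so $\Lambda_i''(s)\ge e^{-2\beta}\operatorname{Var}_j(t_{ij})$. Also $\mathbb E_i\Lambda_i'(0)=\|M_1\|^2$ and $\mathbb E_i\operatorname{Var}_j(t_{ij})\ge\|M_2\|^2-\|M_1\|^2$. Integrating in $s$ and using $\beta e^{-2\beta}\le1/2$ gives
$$\mathbb E_i\Lambda_i(\beta)\ge cq,\qquad\mathbb E_i\Lambda_i'(\beta)\ge cq.\tag{6}$$

**Lemma 1.** *Let $h_i=\mathbb E_je^{\beta t_{ij}}-1-e^\beta/(2N)$ and $c_N=\log(2N)-\beta-e^\beta/(2N)$. Then:*

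1. $\max_i|h_i|\le C\sqrt q$ *and* $\mathbb E_ih_i^2\le C\lambda q$;
2. $\mathcal E-C\lambda q\le\mathcal U-c_N\le\mathcal E$;
3. $q\le C(\mathcal U-\min\mathcal U+1/d)$.

*Proof.* Taylor's formula gives $|h_i|\le C(|z_i^\top M_1|+z_i^\top\Sigma z_i+1/N)$. Moreover,
$$\mathbb E_i(z_i^\top M_1)^2\le\lambda\|M_1\|^2,\qquad\mathbb E_i(z_i^\top\Sigma z_i)^2\le\lambda\|M_2\|^2,\qquad N^{-2}\le\lambda q.$$
This proves part 1.

Direct substitution gives $\mathcal U=\log(2N)-\beta+\mathbb E_i\log(1+h_i)$, with $e^{-\beta}/2\le1+h_i\le e^\beta$. On this range, $h-Ch^2\le\log(1+h)\le h$. This proves part 2.

Finally, $\log(1+h_i)\ge\Lambda_i(\beta)-C/N$, so $\mathcal U-c_N\ge cq-C/N$ by (6). Part 2 and (4) give $\min\mathcal U-c_N\le C/d$. This proves part 3. ∎

**Lemma 2 (Resampling).** *Let $v$ be a unit top eigenvector of $\Sigma$, with eigenvalue $\lambda$. There is an embedding $\mathbf Z'$ with all rows orthogonal to $v$ and*
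$$\mathcal E(\mathbf Z')\le\mathcal E(\mathbf Z)-\beta^2\lambda^2/2+C\lambda/d.$$

*Proof.* Put $x_i=v^\top z_i$, $z_i^\circ=z_i-x_iv$ and $t_{ij}^\circ=z_i^\circ\cdot z_j^\circ$. Then $\mathbb E_ix_i^2=\lambda$. Each moment tensor of the vectors $z_i^\circ$ is an orthogonal projection of the corresponding $M_r$. For $r=2$, the projection removes the component $\lambda\,v\otimes v$. The expansion (3) therefore gives
$$\mathbb E_{ij}e^{\beta t_{ij}^\circ}-1\le\mathcal E(\mathbf Z)-\beta^2\lambda^2/2.$$

Independently for each $i$, take a uniform unit vector $\xi_i$ in a $(d-2)$-dimensional subspace orthogonal to $v$ and $z_i^\circ$. Then $z_i'=z_i^\circ+x_i\xi_i$ is a unit vector orthogonal to $v$. For $i\ne j$,
$$z_i'\cdot z_j'-t_{ij}^\circ=x_i\,\xi_i\cdot z_j'+x_j\,\xi_j\cdot z_i^\circ .$$
This has mean zero and variance at most $(x_i^2+x_j^2)/(d-2)$. Hence $\mathbb Ee^{\beta z_i'\cdot z_j'}\le e^{\beta t_{ij}^\circ}+C(x_i^2+x_j^2)/d$. Each diagonal term increases by at most $Cx_i^2$. The expected total increase is at most $C\lambda/d+C\lambda/N$, so some realization satisfies the claim. ∎

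**Lemma 3 (Reduction to One View).** *We have $\mathcal L^*=\min\mathcal U$. If $\mathcal L(\mathbf Z^1,\mathbf Z^2)\le\mathcal L^*+\varepsilon$, there is an embedding $\mathbf Z$ with $\mathcal U(\mathbf Z)\le\mathcal L^*+\varepsilon$ and $\|\mathbf Z-\mathbf Z^1\|_F^2/N\le C\varepsilon$.*

*Proof.* Form $\mathbf Z$ by choosing one of the two views uniformly and independently at each node. Given the choice at $i$, the sum $2\sum_{j\ne i}e^{\beta t_{ij}}$ has mean equal to the negative term $N_i$ of the chosen anchor. By Jensen's inequality, $\mathbb E\,\mathcal U(\mathbf Z)$ is at most the average of $\log(1+N_ie^{-\beta})$ over all anchors.

Since $N_ie^{-\beta}\ge2e^{-2\beta}$, the function $s\mapsto\log(1+N_ie^{-\beta s})$ has derivative at most $-c$ on $[-1,1]$. Thus
$$\mathcal L(\mathbf Z^1,\mathbf Z^2)\ge\mathbb E\,\mathcal U(\mathbf Z)+c\,\mathbb E_i\|z_i^1-z_i^2\|^2 .$$
This shows $\mathcal L^*=\min\mathcal U$ and $\mathbb E_i\|z_i^1-z_i^2\|^2\le C\varepsilon$. Choose a realization whose value of $\mathcal U$ is at most the mean. ∎

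### B.2 Proof of Theorem 1

**Part (a).** Take $\mathbf Z$ from Lemma 3. Lemma 1 gives $q\le C/d$ and then
$$\mathcal E(\mathbf Z)\le\min\mathcal E+\varepsilon+C\lambda/d.\tag{7}$$
With Lemma 2, this yields $\beta^2\lambda^2/2\le\varepsilon+C\lambda/d$. Hence $\lambda(\mathbf Z)\le\tau\sqrt{2\varepsilon}+C/d$, and so $\lambda/d\le C(\varepsilon+d^{-2})$. Insert this and (4) into (7), and keep the terms $r=2,4$ of (3). We obtain $\kappa(\mathbf Z)\le C(\varepsilon+N^{-1}+d^{-2})$.

Next, any two embeddings with $\|\tilde{\mathbf Z}-\mathbf Z\|_F^2/N=\varrho^2$ satisfy
$$\sqrt{\lambda(\tilde{\mathbf Z})}\le\sqrt{\lambda(\mathbf Z)}+\varrho,\qquad\kappa(\tilde{\mathbf Z})\le C(\kappa(\mathbf Z)+\varrho^2).\tag{8}$$
The first bound is the triangle inequality for the operator norm. The second follows from $\|\tilde\Sigma-\Sigma\|_F\le2\varrho$ and $|\tilde t_{ij}-t_{ij}|^4\le8(\|\tilde z_i-z_i\|^2+\|\tilde z_j-z_j\|^2)$. Applying (8) to $\mathbf Z^1$, with $\varrho^2\le C\varepsilon$, proves (a).

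**Part (b).** List the $n=2N$ vectors as $u_a$, and let $a'$ be the positive partner of $a$. Write $t_{ab}=u_a\cdot u_b$ and
$$S_a=\frac1n\sum_{b\ne a}e^{\beta t_{ab}},\qquad H_{ab}=(S_a^{-1}+S_b^{-1})e^{\beta t_{ab}},\qquad F_a=\frac1n\sum_{b\ne a,a'}H_{ab}u_b .$$
Then $\mathcal L=\log n+\mathbb E_a[\log S_a-\beta t_{aa'}]$. Its Euclidean gradient in $u_a$ is $(\beta/n)(F_a-c_au_{a'})$, where $c_a=c_{a'}=2-H_{aa'}/n\in[1,2]$. At a stationary point,
$$F_a-c_au_{a'}\ \text{ is a multiple of }u_a.\tag{9}$$

*Step 1: second-order conditions.* Rotate a vector by $e^{sA}$, and sum the second derivatives in $s$ over $A=e_ke_l^\top-e_le_k^\top$, $k<l$. This gives the spherical Laplacian, which sends $\phi(t)$ to $(1-t^2)\phi''(t)-(d-1)t\phi'(t)$. Along each such curve the second derivative of $\mathcal L$ is nonnegative, and $(\log S)''\le S''/S$.

Rotating $u_a$ alone therefore gives
$$u_a\cdot F_a-c_at_{aa'}\le C/d.\tag{10}$$
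Rotating $u_a$ and $u_{a'}$ together leaves $t_{aa'}$ fixed, and gives
$$\sum_{x\in\{a,a'\}}u_x\cdot F_x\le\frac{\beta}{d-1}\sum_{x\in\{a,a'\}}\frac1n\sum_{b\ne x}H_{xb}.\tag{11}$$
Average (11) over $a$, using $\mathbb E_a\frac1n\sum_{b\ne a}H_{ab}=2$. Restoring the terms $b=a,a'$ yields
$$\mathbb E_a\big[S_a^{-1}\,\mathbb E_b\,t_{ab}e^{\beta t_{ab}}\big]\le\frac\beta{d-1}+\frac CN.\tag{12}$$
Since $S_a=\mathbb E_be^{\beta t_{ab}}+O(1/N)$, inequality (6) applied to all $n$ vectors gives $q\le C/d$. Their top eigenvalue is thus at most $C/\sqrt d$.

*Step 2: alignment.* For any scalars $f_b$, we have $\|\mathbb E_bf_bu_b\|\le\sqrt\lambda\max_b|f_b|$. Also $|H_{ab}-H_{a'b}|\le C\|u_a-u_{a'}\|$. Hence
$$\|F_a\|\le Cd^{-1/4},\qquad\|F_a-F_{a'}\|\le Cd^{-1/4}\|u_a-u_{a'}\|.$$
Let $s=t_{aa'}$. By (10), $s\ge-1/2$. Take the inner product of (9) with $u_{a'}-su_a$, do the same with $a,a'$ exchanged, and add:
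$$2c_a(1-s^2)=(F_a-F_{a'})\cdot(u_{a'}-u_a)+(1-s)(F_a\cdot u_a+F_{a'}\cdot u_{a'})\le Cd^{-1/4}(1-s).$$
As $2c_a(1+s)\ge1$, this forces $s=1$. So $\mathbf Z^1=\mathbf Z^2=\mathbf Z$, and $S_a=1+h_i$ at node $i$.

*Step 3: the top eigenvalue.* By (9) and (11), after adding the diagonal term,
$$\mathbb E_jH_{ij}z_j=\nu_iz_i\quad\text{with }\nu_i\le C/d.$$
Let $x_i=v^\top z_i$ for a unit top eigenvector $v$. Define the positive semidefinite form $[f,f']=\mathbb E_{ij}f_ie^{\beta t_{ij}}f_j'$, and set $f_i=((1+h_i)^{-1}-1)x_i$. Taking the inner product of the last display with $x_iv$ and averaging gives
$$2[x+f,x]=\mathbb E_i\nu_ix_i^2\le C\lambda/d.$$
The linear term of the exponential gives $[x,x]\ge\beta\lambda^2$. By (5) and Lemma 1,
$$[f,f]\le(\mathbb E_if_i)^2+C\lambda\,\mathbb E_if_i^2\le C\lambda\,\mathbb E_ih_i^2+C\lambda^2\max_ih_i^2\le C\lambda^2/d.$$
For large $d$, Cauchy–Schwarz now gives $2[x+f,x]\ge[x,x]\ge\beta\lambda^2$. Thus $\lambda\le C/d$.

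*Step 4: higher moments.* The proof of Lemma 1 also gives $\mathbb E_i(\mathbb E_jt_{ij}e^{\beta t_{ij}})^2\le C\lambda q$. Replacing $S_a^{-1}$ by $1$ in (12) therefore changes its left side by at most $C\lambda q\le C/d^2$. So
$$\sum_{r\ge1}\frac{\beta^{r-1}}{(r-1)!}\|M_r\|^2\le\frac\beta d+C(N^{-1}+d^{-2}).$$
The terms $r=2,4$ give the bound on $\kappa$. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

**Lemma 4 (Accuracy of a Standard Probe).** *Suppose $1\ll m\ll d$, $\lambda=O((md)^{-1/2})$ and $\kappa\ll m/d^2$. For a balanced task, put $\mu=\mathbb E_iy_iz_i$ and $\theta_i=\sqrt{md}\,z_i^\top\mu$. Then*
$$\mathrm{Acc}_0=\mathbb E_i\Phi(y_i\theta_i)+o(1),\qquad\mathrm{Acc}\le\Phi(\sqrt{md}\,\lambda)+o(1).$$

*Proof.* The hypotheses give $\mathbb E_{ij}t_{ij}^2=O(1/d)$. By (5),
$$\mathbb E_i\langle w,\psi(z_i)\rangle^2\le\lambda\|w\|^2\quad\text{for every }w.\tag{13}$$

*Step 1: reduction to class means.* Put $\psi_j=y_{I_j}\psi(z_{I_j})$, $w_0=\sum_j\psi_j$ and $e_j=\sum_{l\ne j}\langle\psi_j,\psi_l\rangle$. Each $I_j$ has density at most $2$ relative to the uniform law, so (13) gives $\|\mathbb E\psi_l\|^2\le2\lambda$. Conditioning on $I_j$ and using $|k(t)|\le|t|$, we get
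$$\mathbb Ee_j^2\le4m\,\mathbb E_{il}t_{il}^2+4m^2\lambda^2=O(m/d).$$

Let $a>0$ be the unique solution of $a=-\gamma\ell'(a)$. The minimizer of (1) is $w=\sum_j\alpha_j\psi_j$, where $\alpha_j=-\gamma\ell'(p_j)$ and $p_j=\langle w,\psi_j\rangle+y_{I_j}b$. Set $\Delta_j=\alpha_j-a$ and $\tilde w=w-aw_0=\sum_j\Delta_j\psi_j$. Then
$$p_j-a=\langle\tilde w,\psi_j\rangle+ae_j+y_{I_j}b.$$
If $\ell'$ is $L$-Lipschitz, its monotonicity gives $\Delta_j(p_j-a)\le-\Delta_j^2/(\gamma L)$. Also $b\sum_j\Delta_jy_{I_j}=0$. Indeed, either $b=0$, or optimality in $b$ gives $\sum_j\alpha_jy_{I_j}=0$ and the sample is balanced. Summing over $j$,
$$\|\tilde w\|^2\le a\|\Delta\|\|e\|-\frac{\|\Delta\|^2}{\gamma L}\le\frac{\gamma La^2}{4}\|e\|^2.$$
Thus $\mathbb E\|\tilde w\|^2=O(m^2/d)$. Define the rescaled scores
$$s_i=\sqrt{\frac dm}\,\frac{\langle w,\psi(z_i)\rangle}{ak_1},\qquad s_i^0=\sqrt{\frac dm}\sum_jy_{I_j}z_{I_j}^\top z_i.$$
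By (13) and $|k(t)-k_1t|\le t^2$,
$$\mathbb E_i\mathbb E|s_i-s_i^0|=O\big(\sqrt{\lambda m}+\sqrt{m/d}\big)=o(1).\tag{14}$$

*Step 2: normal approximation.* The score $s_i^0$ is a sum of independent terms with total mean $\theta_i$. Let $\mu_\pm$ be the two class means of the embedding. Then
$$\operatorname{Cov}(s_i^0,s_{i'}^0)=d\,z_i^\top\big(\Sigma-\tfrac12\mu_+\mu_+^\top-\tfrac12\mu_-\mu_-^\top\big)z_{i'}.$$
Put $D=\Sigma-I/d$, and let $|D|$ be its matrix absolute value. We have
$$d\,\mathbb E_iz_i^\top|D|z_i\le d\|\Sigma\|_F\|D\|_F=o(1),\qquad d\,\mathbb E_i(z_i^\top\mu_\pm)^2\le2d\lambda^2=o(1).$$
Also $\mathbb E_{ii'}|t_{ii'}|=o(1)$. By Cauchy–Schwarz, the covariance matrix of $(s_i^0,s_{i'}^0)$ tends to $I_2$ in mean over pairs $(i,i')$. The sum of the fourth moments of the summands of $s_i^0$, averaged over $i$, is at most $d^2\kappa/m=o(1)$.

By Markov's inequality, these errors and (14) tend to zero uniformly outside a vanishing fraction of pairs. Along any sequence of remaining pairs, Lyapunov's theorem gives
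$$(s_i-\theta_i,\ s_{i'}-\theta_{i'})\Rightarrow\mathcal N(0,I_2).$$
The limit is continuous, so the distribution functions converge uniformly.

Let $\hat F_\pm(r)$ be the fraction of class $\pm$ with $s_i\le r$, and let $F_\pm(r)$ be the class average of $\Phi(r-\theta_i)$. The preceding limit gives $\sup_r\mathbb E(\hat F_\pm(r)-F_\pm(r))^2\to0$. Apply this at finitely many equally spaced quantiles of $F_\pm$ and use monotonicity. It follows that $\mathbb E\sup_r|\hat F_\pm(r)-F_\pm(r)|\to0$.

*Step 3: accuracy.* The accuracy at threshold $r$ is $\frac12+\frac12(\hat F_-(r)-\hat F_+(r))$. Taking $r=0$ proves the first claim.

For the second, let $\theta_\pm$ be the values of $\theta$ at independent uniform nodes of the two classes. Use $\Phi(x)-\Phi(x')\le2\Phi(|x-x'|/2)-1$ and the concavity of $\Phi$ on $[0,\infty)$. For every $r$,
$$\tfrac12+\tfrac12(F_-(r)-F_+(r))\le\mathbb E\,\Phi(|\theta_+-\theta_-|/2)\le\Phi(\mathbb E_i|\theta_i|).$$
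Finally, $\|\mu\|^2\le\lambda$ gives $\mathbb E_i\theta_i^2\le md\lambda^2$. ∎

**Proof of Theorem 2.** Uniformity follows if we treat every sequence of tasks and values of $\varepsilon$ along which $\tau\sqrt{2md\varepsilon}\to x\in[0,\infty]$.

*Upper bound.* We may assume $x<\infty$, so that $\varepsilon=O(1/(md))$. Theorem 1(a) and (2) give $\sqrt{md}\,\lambda\le x+o(1)$ and $\kappa\ll m/d^2$. Lemma 4 then gives $\mathrm{Acc}\le\Phi(x)+o(1)$. By (8), the same argument covers any embedding at mean-square distance $o(m/d^2)$ from $\mathbf Z^1$.

*Lower bound.* Let $\mathbf Z$ minimize $\mathcal U$, so $\lambda(\mathbf Z)\le C/d$. If $x=0$, Lemma 4 gives $\mathrm{Acc}_0(\mathbf Z,y)\to1/2$, as required.

Otherwise, apply Lemma 2 to obtain $\mathbf Z'$ with rows orthogonal to a unit vector $v$. Lemma 1 gives
$$\mathcal U(\mathbf Z')\le c_N+\mathcal E(\mathbf Z')\le\mathcal L^*+C/d^2.$$
In particular $\mathcal E(\mathbf Z')\le C/d$, and $\lambda(\mathbf Z')\le C/d$ by Theorem 1(a). Fix $0<x'<x$, put $p=x'/\sqrt{md}$, and define
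$$\tilde z_i=\sqrt{1-p}\,z_i'+\sqrt p\,y_iv.$$
Then
$$e^{\beta\tilde t_{ij}}=e^{\beta(1-p)t_{ij}'}\big(\cosh\beta p+y_iy_j\sinh\beta p\big).$$
By (3), $\mathbb E_{ij}e^{\beta(1-p)t'_{ij}}\le1+\mathcal E(\mathbf Z')$. By balance and (5), $\mathbb E_{ij}y_iy_je^{\beta(1-p)t'_{ij}}\le C/d$. Therefore
$$\mathcal U(\tilde{\mathbf Z})\le c_N+\mathcal E(\tilde{\mathbf Z})\le\mathcal L^*+\frac{\beta^2p^2}{2}+C\Big(\frac pd+p^4+\frac1{d^2}\Big).$$
Since $1/d\ll p\ll1$, the excess loss is at most $(1+o(1))x'^2/(2\tau^2md)$. This is eventually below $\varepsilon$. Theorem 1(a) also shows that $\tilde{\mathbf Z}$ meets the hypotheses of Lemma 4.

With $\mu'=\mathbb E_iy_iz_i'$, the mean scores of $\tilde{\mathbf Z}$ are
$$\theta_i=x'y_i+(1-p)\sqrt{md}\;z_i'\cdot\mu'.$$
The second term has mean square at most $md\,\lambda(\mathbf Z')^2=o(1)$. Hence $\mathrm{Acc}_0(\tilde{\mathbf Z},y)\to\Phi(x')$. Let $x'\uparrow x$. ∎

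**Proof of Corollary 1.** Theorem 1(b) and Lemma 4 give $\mathrm{Acc}\le1/2+o(1)$. An extreme threshold gives $\mathrm{Acc}\ge1/2$.

The loss is real analytic on a compact analytic manifold, so every gradient trajectory converges to a critical point by Łojasiewicz's theorem. The time-one map of the flow is a diffeomorphism. At a critical point with a negative Hessian eigenvalue, its derivative has an eigenvalue larger than one. The initial points whose iterates converge to such fixed points form a null set (Lee et al., 2019). ∎

### B.4 Proof of Theorem 4

For a probability measure $\nu$ on $SO(d)$, let $\mathrm{KL}(\nu)$ be its relative entropy with respect to Haar measure.

**Lemma 5.** *Let $g\sim\nu$, and let $V$ be an independent uniform orthonormal $r$-frame, with $r\in\{1,2\}$. Then $I(V;gV)\le2\,\mathrm{KL}(\nu)/\lfloor d/r\rfloor$.*

*Proof.* Barthe et al. (2011, Proposition 9) prove the following. If $E_j$ are mutually orthogonal subspaces and $f_j\ge0$ depends only on $g|_{E_j}$, then under Haar measure
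$$\int\prod_jf_j^{1/2}\le\prod_j\Big(\int f_j\Big)^{1/2}.$$
Fix $\lfloor d/r\rfloor$ mutually orthogonal $r$-frames $V_j$. Let $f_j$ be the density of $gV_j$ under $\nu$, relative to the uniform law. We use the entropy inequality
$$\int W\,d\nu\le\mathrm{KL}(\nu)+\log\mathbb E_{\rm Haar}e^W.\tag{15}$$
With $W=\frac12\sum_j\log f_j$, it shows that the relative entropies of the frames $gV_j$ sum to at most $2\,\mathrm{KL}(\nu)$. Now average over a uniform rotation of the family $(V_j)$. Each term averages to $I(V;gV)$, because $gV$ is marginally uniform. ∎

**Proof of Theorem 4.** The log-loss is at least $H(Y)-I(Y;gX,T)$. Given $X$, the label $Y$ is independent of $(gX,T)$. Also $X$ is independent of $(g,T)$. Applying Lemma 5 to the conditional law of $g$ given $T$,
$$I(Y;gX,T)\le I(X;gX\mid T)\le\frac2d\,I(g;T).$$
The examples are independent given $g$, so $I(g;T)\le m\,I(g;gX,Y)$. The variable $gX$ is independent of $g$, and it is also independent of $Y$. Hence $I(g;gX,Y)=I(g;Y\mid gX)=H(Y)-H(Y\mid X)$. ∎

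### B.5 Proof of Theorem 3

Write $\langle f,h\rangle_\nu=\mathbb Ef(X)h(gX)$, where $g\sim\nu$ is independent of $X$. The main step shows that when $\mathrm{KL}(\nu)=O(d)$, only boundedly many directions of $f$ matter.

**Lemma 6 (Reduction to Bounded Dimension).** *For $R,\eta>0$ there are $k,d_1$ with the following property. If $d\ge d_1$ and $f:\mathbb S^{d-1}\to[-1,1]$ is measurable, there is a $k$-dimensional subspace $E$ such that $\bar f=\mathbb E[f(X)\mid P_EX]$ satisfies*
$$|\langle f-\bar f,h\rangle_\nu|\le\eta\quad\text{whenever }|h|\le1\text{ and }\mathrm{KL}(\nu)\le Rd.$$

*Proof.* We split the spherical harmonics at a degree $r_0$, chosen below.

*High degrees.* Suppose $\|u\|_2\le1$ and $u$ contains only degrees above $r_0$. For two orthonormal 2-frames, define
$$J(V,V')=\frac1{2\pi}\int_0^{2\pi}u(Ve_\theta)\,h(V'e_\theta)\,d\theta,\qquad e_\theta=(\cos\theta,\sin\theta)^\top.$$
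Under the coupling $V'=gV$, with $V$ uniform, we have $\mathbb EJ=\langle u,h\rangle_\nu$ and $\mathbb EJ^2\le1$.

Now take $V,V'$ independent and uniform. Let $P_r$ be the Gegenbauer polynomial for $\mathbb S^{d-1}$ with $P_r(1)=1$, and let $u_r$ be the degree-$r$ part of $u$. The Funk–Hecke formula gives
$$\mathbb E\,u(Ve_\theta)u(Ve_{\theta'})=\sum_r\|u_r\|_2^2\,P_r(\cos(\theta-\theta')).$$
Since $|h|\le1$,
$$\mathbb E_{\rm ind}J^2\le\sup_{r>r_0}\frac1{2\pi}\int_0^{2\pi}|P_r(\cos\theta)|\,d\theta.$$
Laplace's formula states that $P_r(\cos\theta)=\mathbb E(\cos\theta+\mathrm i\,\xi\sin\theta)^r$, where $\xi$ is one coordinate of a uniform point of $\mathbb S^{d-2}$. Splitting on the event $\xi^2\le1/2$ gives
$$|P_r(\cos\theta)|\le(1-\tfrac12\sin^2\theta)^{r/2}+\frac2{d-1}.$$
Thus $\mathbb E_{\rm ind}J^2\le\delta:=C/\sqrt{r_0}+2/(d-1)$. We take $r_0$ and $d$ large enough that $\delta<1$.

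Under independence, the event $|J|>\delta^{1/4}$ has probability at most $\delta^{1/2}$. By Lemma 5, the coupling has relative entropy at most $6R$ with respect to the independent law. Data processing bounds the coupled probability of the event by $(6R+\log2)/\log\delta^{-1/2}$. By Cauchy–Schwarz,
$$|\langle u,h\rangle_\nu|\le\delta^{1/4}+\Big(\frac{6R+\log2}{\log\delta^{-1/2}}\Big)^{1/2}.$$
Fix $r_0=r_0(R,\eta)$ so that this is at most $\eta/2$ for large $d$.

*Low degrees.* Let $p$ be the part of $f$ in degrees $1,\dots,r_0$. After scaling, degree-$r$ harmonics are isometrically and equivariantly identified with traceless symmetric $r$-tensors. Unfold the tensors of $p$ into $d\times d^{r-1}$ matrices $S_r$, so that $\sum_r\|S_r\|_F^2\le1$. Put
$$Q=\sum_{r\le r_0}r^2S_rS_r^\top,\qquad\operatorname{tr}Q\le r_0^2.$$
For $\zeta>0$, let $E$ be spanned by the top $k=\lceil r_0^2/\zeta^2\rceil$ eigenvectors of $Q$. The remaining eigenvalues are at most $\zeta^2$.

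Write $\pi(g)p=p\circ g^{-1}$. An infinitesimal rotation acts on each of the $r$ tensor slots. So, for skew-symmetric $A$ supported on $E^\perp$,
$$\Big\|\frac{d}{ds}\Big|_{s=0}\pi(e^{sA})p\Big\|_2^2\le\sum_rr^2\|AS_r\|_F^2=\operatorname{tr}(AQA^\top)\le\zeta^2\|A\|_F^2.$$
Let $\bar p$ be the average of $p$ over $SO(E^\perp)$, and set $W(g)=\langle\pi(g)(p-\bar p),h\rangle_{L^2}$. For each $g$, the function $o\mapsto W(go)$ on $SO(E^\perp)$ has mean zero. By the last display, it is $\zeta$-Lipschitz for the Hilbert–Schmidt geodesic distance.

A centered $\zeta$-Lipschitz function on $SO(n)$, $n\ge3$, has moment generating function at most $\exp(Cs^2\zeta^2/n)$ (Meckes, 2019, Chapter 5). Averaging over Haar $g$, we obtain $\mathbb E_{\rm Haar}e^{sW}\le\exp(Cs^2\zeta^2/d)$ for $d\ge2k+3$. Apply (15) to $\pm sW$ and optimize over $s$:
$$|\langle p-\bar p,h\rangle_\nu|\le C\zeta\sqrt R.$$
Choose $\zeta$ to make this at most $\eta/2$.

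*Combining the two parts.* The function $\bar f$ is the average of $f$ over $SO(E^\perp)$, and this averaging preserves harmonic degrees. Hence $f-\bar f=(p-\bar p)+u$, where $u$ has only degrees above $r_0$ and $\|u\|_2\le\|f-\bar f\|_2\le1$. Adding the two estimates proves the lemma. ∎

Define $\Psi(r)=\frac2\pi\arccos(e^{-r})$ for $r\ge0$. This function is increasing, concave and uniformly continuous, and it tends to $1$.

**Lemma 7.** *Uniformly over all $\nu$ and all measurable $f,h:\mathbb S^{d-1}\to[-1,1]$ with $\mathbb Ef(X)=0$,*
$$\langle f,h\rangle_\nu\le\Psi(\mathrm{KL}(\nu)/d)+o(1).$$

*Proof.* Fix $\eta>0$, and choose $R$ with $\Psi(R)\ge1-\eta$. If $\mathrm{KL}(\nu)>Rd$, the inequality holds with error $\eta$.

Otherwise, apply Lemma 6 to $f$. Then apply it to $h$, using the law of $g^{-1}$, which has the same relative entropy. At a cost of $2\eta$, we may assume
$$f(x)=F(\sqrt d\,U^\top x),\qquad h(x)=H(\sqrt d\,U'^\top x),$$
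where $U,U'$ are orthonormal $k$-frames, $k=k(\eta)$, and $|F|,|H|\le1$. The mean of $f$ is still zero.

Any $2k$ orthonormal coordinates of $\sqrt d\,X$ are within total variation $O(k/d)$ of a standard Gaussian (Diaconis & Freedman, 1987). For each fixed $g$, it follows that
$$\mathbb E_Xf(X)h(gX)=\mathbb EF(G)H(G')+O(k/d),\qquad\mathbb EF(G)=O(k/d).$$
Here $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\mathbb EG'G^\top=\Gamma:=U'^\top gU$.

Put $\rho=\|\Gamma\|_{\rm op}$. Almost surely $0<\rho<1$, since $\nu$ is absolutely continuous. We can write $G'$ as $(\Gamma/\rho)G''$ plus independent Gaussian noise, where $G''$ is standard and has cross-covariance $\rho I$ with $G$. Averaging over this noise replaces $H$ by a $[-1,1]$-valued function of $G''$.

Borell's theorem states that, among $[-1,1]$-valued functions of $G$ and $G''$ with given means, the expected product is largest for signs of parallel halfspaces (Borell, 1985; Mossel & Neeman, 2015). Moving the first halfspace to the origin costs at most $|\mathbb EF(G)|$. Also $\mathbb E\,|\mathbb E[\operatorname{sign}G_1\mid G'']|=\frac2\pi\arcsin\rho$. Therefore
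$$\mathbb E_Xf(X)h(gX)\le\frac2\pi\arcsin\rho+O(k/d)=\Psi\big(-\tfrac12\log(1-\rho^2)\big)+O(k/d).\tag{16}$$

Under Haar measure, for $d\ge2k$, the matrix $\Gamma$ has density proportional to $\det(I-\Gamma^\top\Gamma)^{(d-2k-1)/2}$ on $\{\|\Gamma\|_{\rm op}<1\}$ (Eaton, 1989, Chapter 7). Integrating over $\|\Gamma\|_F\le d^{-1/2}$ shows that the normalizing integral is at least $c_kd^{-k^2/2}$. The determinant is at most $1-\rho^2$, so
$$\mathbb E_{\rm Haar}(1-\rho^2)^{-(d-2k-1)/2}\le C_kd^{k^2/2}.$$
Inequality (15) now gives
$$\mathbb E_\nu\big[-\tfrac12\log(1-\rho^2)\big]\le\frac{\mathrm{KL}(\nu)+O_k(\log d)}{d-2k-1}=\frac{\mathrm{KL}(\nu)}d+o(1).$$
Average (16) over $\nu$ and use the concavity and uniform continuity of $\Psi$. This proves the inequality with error $2\eta+o(1)$. Since $\eta$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 3.** Let $f(x)=\mathbb E[Y\mid X=x]$, which has mean zero. Let $h_T$ be the classifier returned by the probe, and let $\nu_T$ be the conditional law of $g$ given $T$. Then $\mathbb E\,\mathrm{KL}(\nu_T)=I(g;T)\le B\log2$. By Lemma 7 and Jensen's inequality,
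$$\Pr(\text{error})=\frac12-\frac12\mathbb E\langle f,h_T\rangle_{\nu_T}\ge\frac12-\frac12\Psi\Big(\frac{B\log2}d\Big)-o(1)=\frac1\pi\arcsin(2^{-B/d})-o(1).$$

For the matching bound we use a classical random covering (Wyner, 1967). Draw $\lfloor2^B\rfloor$ independent uniform unit vectors, independently of $g$. Let $T$ consist of these vectors and the index of the vector $w$ closest to $ge_1$. Then $I(g;T)\le B\log2$. On the task $Y=\operatorname{sign}(X_1)$, the classifier $\operatorname{sign}(w^\top gX)$ has error $\angle(w,ge_1)/\pi$.

For uniformity in $B$, it suffices to consider sequences with $B/d\to r\in[0,\infty]$. If $r=0$, the expected angle is at most $\pi/2$, as required. Suppose $r>0$. A cap of fixed angle $\theta\in(0,\pi/2)$ has measure $(\sin\theta)^{d+o(d)}$. Whenever $\sin\theta>2^{-r}$, the cap around $ge_1$ therefore contains one of the sampled vectors with probability tending to one. Letting $\theta\downarrow\arcsin(2^{-r})$ completes the proof. ∎
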